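# Convergence of the Limited Memory Bundle Algorithm subject to Box Constraints: a Counterexample, a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The report [Karmitsa, Mäkelä, 2008] states that every accumulation point of the box constrained limited memory bundle method LMBM-B is a KKT point. Under its working assumptions (a locally Lipschitz continuous objective, a compact level set and finite line searches) this is false: we give a convex piecewise linear counterexample in four variables. We then prove the stated conclusion for a corrected method, in which a multiplier replaces the projection of subgradients. The proof assumes finite line searches, explicit safeguards for the matrices and, for nonconvex objectives, a positive distance measure parameter. It consists of one compactness argument and two descent estimates. Under the same conditions it shows that an accumulation point of the uncorrected method is stationary on the smallest face of the box containing it.

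**Keywords:** Nonsmooth optimization, bundle methods, limited memory methods, bound constraints, global convergence, counterexample.

## 1 Introduction

In this paper, we re-examine the convergence theory of the limited memory bundle algorithm LMBM-B of Karmitsa and Mäkelä [5]. The algorithm is intended for the problem

$$\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathcal F=\{x\in\mathbb R^n\mid x^l\le x\le x^u\},\end{cases}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous. At each trial point it uses the value of $f$ and one arbitrary element of the Clarke subdifferential $\partial f$. We recall that $\partial f$ has nonempty compact convex values and a closed graph, is bounded by the local Lipschitz constant, and agrees with the subdifferential of convex analysis when $f$ is convex [3].

LMBM-B descends from the variable metric bundle method of Vlček and Lukšan [11] and its limited memory version [4], and it takes its search direction from L-BFGS-B [2]. Its analysis follows [4, 11]: aggregate subgradients are expanded in past subgradients, the expansions are shortened by Carathéodory's theorem, and limits are taken along nested subsequences. Keskar and Wächter [7] have observed that the L-BFGS-B rule can misidentify the active bounds of a nonsmooth problem, but we know of no earlier counterexample to the convergence of LMBM-B. All our statements concern the report [5]; we have not consulted the later article [6].

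The main result of the report, [5, Theorem 3.9], says that all accumulation points are KKT points. It assumes that every line search is finite, and it identifies this assumption with a modified semi-smoothness condition. The two are not equivalent, and they lead to different answers.

* If the modified condition is taken literally, for all points and directions, then $f$ is constant. The theorem is then true for a trivial reason (see Appendix).
* If line searches are assumed to be finite, the theorem is false. It remains false if the modified condition is also imposed for the directions and aggregate subgradients that the algorithm uses (Theorem 4.1).

Thus the intended theorem cannot be proved as it stands. We prove its conclusion after replacing the projection of subgradients by a multiplier, and we prove stationarity on a face without this change (Theorem 3.2). Both results require finite line searches, the matrix safeguards of Subsection 2.2, and a positive distance measure parameter unless $f$ is convex. The treatment of constraints through multipliers is in the spirit of Kiwiel [9].

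The simplification lies in Lemma 3.1. Near a nonstationary point, all subgradients and their locality measures satisfy one *affine* inequality. Aggregation preserves this inequality, so no expansion of the aggregates and no extraction of subsequences is needed. The remaining ideas are classical: uniform descent near a nonstationary point (see, e.g. [10]) and minimization along a segment in null steps (see, e.g. [8, 11, 12]). No lemma of [4, 5, 11] is assumed.

Section 2 describes the original and the corrected method in a common form. Section 3 contains the convergence proof, Section 4 gives the counterexample, and Section 5 concludes.

## 2 Method

In this section, we describe two versions of the method. Version P uses the stark projection of [5], and Version M uses a multiplier. Both attach to a subgradient $\xi\in\partial f(y)$ the locality measure

$$\beta(x,y,\xi)=\max\{\,|f(x)-f(y)+\xi^T(y-x)|,\ \gamma\|y-x\|^2\,\}.\tag{2}$$

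At the iteration point $x_k$, each version specifies an affine map $\Pi_k$ and a number $e_k\ge0$.

*Version P.* The vector $\Pi_k\xi=\mathcal P_{x_k}[\xi]$ is obtained from $\xi$ by zeroing the components in which $x_k$ is at a bound, and $e_k=0$.

*Version M.* For a multiplier $\nu_k\in\mathbb R^n$,

$$\Pi_k\xi=\xi+\nu_k,\qquad e_k=\max_{z\in\mathcal F_k}\nu_k^T(z-x_k),\tag{3}$$

where $\mathcal F_k=\{z\in\mathcal F\mid\|z-x_k\|_\infty\le\rho\}$, $\rho=C/\sqrt n$, and $C$ is the bound on the length of the search direction.

Given a positive definite matrix $D_k$ and an aggregate pair $(\tilde\xi_k,\tilde\beta_k)$, we write

$$\varphi_k(\xi,\beta)=(\Pi_k\xi)^TD_k\Pi_k\xi+2\beta+2e_k,\qquad p_k=\Pi_k\tilde\xi_k,\qquad w_k=\varphi_k(\tilde\xi_k,\tilde\beta_k).\tag{4}$$

### 2.1 Algorithm

As in the analysis of [5], the final accuracy tolerance is zero. The scaling factor $\theta_k$ of [5] is absorbed into the direction $d_k$.

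ALGORITHM 2.1.

**Data:** Parameters $0<\varepsilon_L<\varepsilon_T<\varepsilon_T+\varepsilon_A<\varepsilon_R<1/2$, $\ 0<t_{min}<1\le t_{max}$, $\ C>0$, $\ \sigma\in(0,1/2)$, $\ \gamma\ge0$, and an integer $i_{max}\ge0$.

**Step 0:** (*Initialization.*) Take $x_1\in\mathcal F$, $\xi_1\in\partial f(x_1)$, an empty memory, and $k=1$.

**Step 1:** (*Serious step initialization.*) Put $m=k$ and $(\tilde\xi_k,\tilde\beta_k)=(\xi_k,0)$.

**Step 2:** (*Stopping criterion.*) Determine $D_k$ and, in Version M, $\nu_k$ (see Subsections 2.2 and 2.3). Stop if $w_k=0$. In Version P, stopping also requires the sign test of [5], whose form plays no role below.

**Step 3:** (*Direction finding.*) Determine $d_k$ with $x_k+d_k\in\mathcal F$ and $\|d_k\|\le C$.

**Step 4:** (*Line search.*) By Algorithm 2.2, find $t_k\in(0,t_{max}]$, $y_{k+1}=x_k+t_kd_k\in\mathcal F$, $\xi_{k+1}\in\partial f(y_{k+1})$ and $\beta_{k+1}=\beta(x_k,y_{k+1},\xi_{k+1})$ giving either a *serious step*,

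$$f(y_{k+1})\le f(x_k)-\varepsilon_Lt_kw_k\quad\text{and}\quad\big(t_k\ge t_{min}\ \text{ or }\ \beta_{k+1}>\varepsilon_Aw_k\big),\tag{5}$$

or a *null step*,

$$p_k^TD_k\Pi_k\xi_{k+1}+\beta_{k+1}+e_k\le\varepsilon_Rw_k.\tag{6}$$

Offer the correction pair $s_k=t_kd_k$, $u_k=\xi_{k+1}-\xi_m$ to the memory. After a serious step, put $x_{k+1}=y_{k+1}$, increase $k$, and go to Step 1.

**Step 5:** (*Aggregation.*) Let $(\tilde\xi_{k+1},\tilde\beta_{k+1})$ minimize $\varphi_k$ over the convex hull of $(\xi_m,0)$, $(\xi_{k+1},\beta_{k+1})$ and $(\tilde\xi_k,\tilde\beta_k)$. Put $x_{k+1}=x_k$, increase $k$, and go to Step 2.

### 2.2 Limited memory matrices

The report refers to earlier work for some of its matrix safeguards. We fix them explicitly, following the skipping idea of [4].

A correction pair is stored only if it passes the test [5, (38)], which in particular requires $s_k^Tu_k>0$. If $k=m$, let $H_k$ be the inverse limited memory BFGS matrix of the stored pairs. We use only its positive definiteness.

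If $k>m$, the inverse limited memory SR1 matrix has the form $H=(I+WN^{-1}W^T)^{-1}$, where $N$ is a small symmetric matrix (see [5, (16)]), and $H=I$ when the memory is empty. We accept $H_k=H$ provided that $N$ is positive definite and, if $k>m+1$,

$$v^THv\le v^TH_{k-1}v\qquad\text{for }v=\Pi_{k-1}\tilde\xi_k.$$

Otherwise we put $H_k=H_{k-1}$.

The correction is that of [5]. We first try $D_k=H_k$. If this gives $p_k^TH_kp_k\le\sigma\|p_k\|^2$, we add $\sigma I$ to the matrix in this iteration and in all following ones until the next serious step. In Version M the multiplier is then determined anew for $D_k=H_k+\sigma I$.

The only requirement on the multipliers is the following.

> *Multiplier rule.* If $k>m$, then $w_k$ does not exceed the value obtained by using $\nu_{k-1}$ in place of $\nu_k$, with the same $D_k$.

LEMMA 2.1. *In both versions,*

$$w_k\ge\sigma\|p_k\|^2+2\tilde\beta_k+2e_k,\tag{7}$$

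*and all three terms are nonnegative. If the algorithm ends in an infinite sequence of null steps, then $(\|D_k\|)$ is bounded and $w_{k+1}\le\varphi_k(\tilde\xi_{k+1},\tilde\beta_{k+1})$ for all large $k$.*

PROOF. The correction gives (7). We have $\tilde\beta_k\ge0$ by (2), and $e_k\ge0$ because $x_k\in\mathcal F_k$.

In a sequence of null steps, each $H_k$ is either $H_m$ or an accepted SR1 matrix, and the latter has its eigenvalues in $(0,1]$. This gives the bound. Since $D_k-H_k$ is eventually constant, $v^TD_{k+1}v\le v^TD_kv$ holds for $v=\Pi_k\tilde\xi_{k+1}$ and large $k$. Hence

$$w_{k+1}\le v^TD_{k+1}v+2\tilde\beta_{k+1}+2e_k\le\varphi_k(\tilde\xi_{k+1},\tilde\beta_{k+1}).$$

The first inequality is an equality in Version P. In Version M it is the multiplier rule, since $\mathcal F_{k+1}=\mathcal F_k$. $\square$

Section 3 uses nothing else about the matrices. It therefore applies to any other safeguards with these properties, which are the ones asserted in [5, (33) and Lemma 3.7].

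### 2.3 Direction finding

In Version P, the direction is obtained as in [5], from the generalized Cauchy point and one subspace minimization of the model $\tilde\xi_k^Td+\frac12d^TD_k^{-1}d$. With this direction, Version P is LMBM-B with the above safeguards. For Version M we give two choices.

*Simple choice.* Keep the direction of [5]. Put $\nu_{k,i}=-\tilde\xi_{k,i}$ if $x_{k,i}=x_i^l$ and $\tilde\xi_{k,i}>0$, or if $x_{k,i}=x_i^u$ and $\tilde\xi_{k,i}<0$, and put $\nu_{k,i}=0$ otherwise. If $k>m$ and $\nu_{k-1}$ gives a smaller $w_k$, retain $\nu_{k-1}$ instead. Here $e_k=0$, and the extra work is $O(n)$ for a fixed memory size.

*Exact choice.* Let $d_k$ solve

$$\text{minimize}\quad\tilde\xi_k^Td+\tfrac12d^TD_k^{-1}d\qquad\text{subject to}\quad x_k+d\in\mathcal F_k,\tag{8}$$

and put $\nu_k=-\tilde\xi_k-D_k^{-1}d_k$. Then $\|d_k\|\le C$ and $d_k=-D_kp_k$. The optimality condition of (8) says that $e_k=\nu_k^Td_k$.

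To check the multiplier rule, let $\nu'$ be any other multiplier, with corresponding values $p'$ and $e'$. Since $e'\ge\nu'^Td_k$,

$$p'^TD_kp'+2e'\ge p_k^TD_kp_k+2e_k+(\nu'-\nu_k)^TD_k(\nu'-\nu_k).$$

Thus $\nu_k$ minimizes $w_k$, and the rule holds. Solving (8) generally costs more than one subspace minimization. Its advantage is Lemma 2.2 below.

### 2.4 Line search procedure

The procedure is that of [5], with (6) as the null step test. Put $\kappa=1-\frac1{2(1-\varepsilon_T)}\in(0,\frac12)$ and

$$h(t)=f(x_k+td_k)-f(x_k)+\varepsilon_Ttw_k.$$

ALGORITHM 2.2.

**Step 0:** (*Initialization.*) Take $t\in[t_{min},t_{max}]$ with $x_k+td_k\in\mathcal F$. Put $t_A=0$ and $t_U=t$.

**Step 1:** (*New values.*) Evaluate $f$, a subgradient and its locality measure at $x_k+td_k$. Put $t_A=t$ if $h(t)\le0$, and $t_U=t$ otherwise.

**Step 2:** (*Serious step.*) If (5) holds, stop.

**Step 3:** (*Additional interpolation.*) If $k>m$ and $f(x_k+td_k)>f(x_k)$, go to Step 5, unless this jump has already been made $i_{max}$ times in the present search.

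**Step 4:** (*Null step.*) If (6) holds, stop.

**Step 5:** (*Interpolation.*) If $t_A>0$, put $t=(t_A+t_U)/2$. Otherwise put

$$t=\max\Big\{\kappa t_U,\ \frac{t_U^2w_k}{2\,(f(x_k+t_Ud_k)-f(x_k)+t_Uw_k)}\Big\}.$$

Go to Step 1.

For Version P and for the simple choice, finiteness of this procedure is a real restriction. If $f(x)=x$, $\mathcal F=[0,1]$ and $0<x_1<\varepsilon_L$, then $w_1=1$ and $|d_1|\le x_1$, so no step size satisfies (5) or (6).

For the exact choice it suffices that $f$ satisfies the classical semi-smoothness assumption [1]: for all $x,d\in\mathbb R^n$, $t_j\downarrow0$ and $\hat\xi_j\in\partial f(x+t_jd)$,

$$\limsup_{j\to\infty}\hat\xi_j^Td\ge\liminf_{j\to\infty}\frac{f(x+t_jd)-f(x)}{t_j}.\tag{9}$$

Convex functions and continuously differentiable functions have this property. The next proof is the standard one (see, e.g. [8, 11]), and it is not needed for Theorem 3.2.

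LEMMA 2.2. *If $f$ satisfies (9), then every line search of Version M with the exact choice is finite.*

PROOF. We omit the index $k$. We have $w>0$, and (6) reduces to $\beta-\xi^Td\le\varepsilon_Rw$.

Suppose that the search is infinite. The first trial fails (5), so $h(t_A)\le0<h(t_U)$ throughout. When $t_A=0$, the inequality $h(t_U)>0$ places the new trial in $[\kappa t_U,(1-\kappa)t_U]$. Hence the intervals $[t_A,t_U]$ shrink to a point $t^*$ with $h(t^*)\le0$, and $t_U$ runs through trial values $t_j\downarrow t^*$ with $h(t_j)>h(t^*)$. Let $\hat\xi_j$ and $\hat\beta_j$ be the values computed at $t_j$. By (9) at $x+t^*d$, we have $\limsup\hat\xi_j^Td\ge-\varepsilon_Tw$.

For large $j$ we have $\hat\beta_j\le\varepsilon_Aw$. If $t^*=0$, this is because $\hat\beta_j\to0$. If $t^*>0$, the descent inequality in (5) holds near $t^*$, and yet (5) fails.

Since (6) also fails for large $j$, we get $\hat\xi_j^Td<-(\varepsilon_R-\varepsilon_A)w$. This contradicts $\varepsilon_R-\varepsilon_A>\varepsilon_T$. $\square$

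## 3 Convergence Analysis

In this section, we treat both versions at once. We first show that $w_k$ is bounded away from zero near a nonstationary point, and then that the algorithm cannot visit such a neighborhood infinitely often.

A point $\bar x$ of a box $\mathcal G$ is *stationary on $\mathcal G$* if some $\xi\in\partial f(\bar x)$ satisfies $\xi^T(z-\bar x)\ge0$ for all $z\in\mathcal G$. For $\mathcal G=\mathcal F$ this says that $-\xi$ is a nonnegative combination of the gradients of the active constraints, that is, $\bar x$ is a *KKT point* for (1).

For $\bar x\in\mathcal F$, we put $\mathcal G(\bar x)=\mathcal F$ in Version M. In Version P we take the smallest face containing $\bar x$,

$$\mathcal G(\bar x)=\{z\in\mathcal F\mid z_i=\bar x_i\text{ whenever }\bar x_i\in\{x_i^l,x_i^u\}\}.$$

REMARK 3.1. For fixed $\bar x$, the set

$$Z=\{(x,y,\xi)\mid\|x-\bar x\|\le1,\ \|y-x\|\le t_{max}C,\ \xi\in\partial f(y)\}$$

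is compact, and the function (2) is continuous on it. Let $L$ be a Lipschitz constant of $f$ on the ball of radius $2+t_{max}C$ about $\bar x$. Then $\|\xi\|\le L$ on $Z$. If $\|x_k-\bar x\|\le1$, Steps 1 and 5 of Algorithm 2.1 show that $(\tilde\xi_k,\tilde\beta_k)$ is a convex combination of pairs $(\xi,\beta(x_k,y,\xi))$ with $(x_k,y,\xi)\in Z$.

LEMMA 3.1. *Suppose that $\gamma>0$ or $f$ is convex. If $\bar x\in\mathcal F$ is not stationary on $\mathcal G(\bar x)$, then there exist $\delta\in(0,1]$ and $c>0$ such that $w_k\ge c$ whenever $\|x_k-\bar x\|\le\delta$.*

PROOF. The compact convex set $-\partial f(\bar x)$ does not meet the normal cone of $\mathcal G(\bar x)$ at $\bar x$. Strict separation gives a tangent direction having a negative inner product with every element of $\partial f(\bar x)$. Since $\mathcal G(\bar x)$ is a box, a short step in this direction gives $z\in\mathcal G(\bar x)$ with $\|z-\bar x\|<\min\{\rho,1\}$ and

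$$\xi^T(\bar x-z)>0\qquad\text{for all }\xi\in\partial f(\bar x).$$

For $K=1,2,\dots$, consider the subset of $Z$ on which

$$\xi^T(x-z)+K\beta(x,y,\xi)+K\|x-\bar x\|>1/K.$$

These subsets are relatively open and increase with $K$. We claim that they cover $Z$. Only a triple with $x=\bar x$ and $\beta(\bar x,y,\xi)=0$ needs checking, and it suffices to show that then $\xi\in\partial f(\bar x)$. If $\gamma>0$, this holds because $y=\bar x$. If $f$ is convex, it holds because the affine minorant $f(y)+\xi^T(\cdot-y)$ equals $f$ at $\bar x$.

By compactness, one $K$ serves for all of $Z$. The inequality is affine in $(\xi,\beta)$, so Remark 3.1 gives

$$\tilde\xi_k^T(x_k-z)+K\tilde\beta_k>\frac1{2K}\qquad\text{if }\|x_k-\bar x\|\le\frac1{2K^2}.\tag{10}$$

For $x_k$ close enough to $\bar x$, we also have $\|x_k-z\|\le\min\{\rho,1\}$ and

$$\tilde\xi_k^T(x_k-z)\le p_k^T(x_k-z)+e_k.\tag{11}$$

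In Version M, this follows from (3), since $z\in\mathcal F_k$. In Version P, every bound active at $x_k$ is active at $\bar x$ and hence at $z$, so $x_k-z$ vanishes in the components that are zeroed.

Combining (10), (11) and (7), we obtain

$$\frac1{2K}<\|p_k\|+e_k+K\tilde\beta_k\le\sqrt{w_k/\sigma}+\frac K2w_k,$$

which bounds $w_k$ away from zero. $\square$

THEOREM 3.2. *Let $f$ be locally Lipschitz continuous, and suppose that $\gamma>0$ or $f$ is convex. Let Algorithm 2.1 be run with the rules of Subsection 2.2, and suppose that every line search is finite. Let $\bar x$ be the point at which the algorithm stops, or any accumulation point of $(x_k)$.*

*(a) In Version M, $\bar x$ is a KKT point for problem (1).*

*(b) In Version P, $\bar x$ is stationary on the smallest face of $\mathcal F$ containing it. In particular, $0\in\partial f(\bar x)$ if $\bar x$ is an interior point of $\mathcal F$.*

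PROOF. Suppose that $\bar x$ is not stationary on $\mathcal G(\bar x)$. Take $\delta$ and $c$ from Lemma 3.1, and let $U$ be the closed ball of radius $\delta$ about $\bar x$. The algorithm cannot stop in $U$, so $\bar x$ is an accumulation point. As $(f(x_k))$ is nonincreasing, it is bounded below by $f(\bar x)$.

*Serious steps.* For $x_k\in U$, definition (2) gives $\beta_{k+1}\le\Lambda t_k$ with $\Lambda=2LC+\gamma C^2t_{max}$. By (5), every serious step from $U$ therefore decreases $f$ by at least

$$\varepsilon_Lc\,\min\{t_{min},\ \varepsilon_Ac/\Lambda\}>0.$$

So there are only finitely many such steps. But $x_k\in U$ infinitely often, and a null step does not move the point. Hence, from some index on, all steps are null steps at one point of $U$.

*Null steps.* Put $q_k=\Pi_k\xi_{k+1}$. In both versions, $\|q_k-p_k\|\le\|\xi_{k+1}-\tilde\xi_k\|\le2L$ for large $k$. By Lemma 2.1, the numbers $(q_k-p_k)^TD_k(q_k-p_k)$ have an upper bound $Q$. For $\lambda\in[0,1]$ and large $k$, Lemma 2.1 and Step 5 give

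$$\begin{aligned}w_{k+1}&\le\varphi_k\big((1-\lambda)(\tilde\xi_k,\tilde\beta_k)+\lambda(\xi_{k+1},\beta_{k+1})\big)\\&\le w_k+2\lambda\big[(p_k^TD_kq_k+\beta_{k+1}+e_k)-(p_k^TD_kp_k+\tilde\beta_k+e_k)\big]+\lambda^2Q.\end{aligned}$$

The first parenthesis is at most $\varepsilon_Rw_k$ by (6), and the second is at least $w_k/2$ by (4). Thus

$$w_{k+1}\le w_k-\lambda(1-2\varepsilon_R)c+\lambda^2Q.$$

Fixing a small $\lambda>0$, we see that $w_k$ eventually decreases by a fixed positive amount in every iteration. This contradicts $w_k\ge0$. $\square$

A compact level set is needed only to ensure that accumulation points exist. Together with Lemma 2.2, the theorem gives a result with no assumption on the run of the algorithm.

COROLLARY 3.3. *Let $f$ be locally Lipschitz continuous and satisfy (9), let $\gamma>0$ or $f$ be convex, and let $\{x\in\mathcal F\mid f(x)\le f(x_1)\}$ be compact. Then Version M with the exact choice either stops at a KKT point or generates a bounded sequence whose accumulation points are all KKT points.*

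## 4 Counterexample

We now show that part (b) of Theorem 3.2 cannot be strengthened to the KKT condition. We follow Algorithms 2.1–2.4 of [5]. All matrices in the run equal the identity, so the form of the SR1 safeguards is immaterial.

Let the line search parameters, $t_{min}$, $\sigma$ and the memory sizes have any admissible values. Choose $R\ge2$ with $R^2\kappa^{i_{max}}\ge2$, and put

$$f(x)=\max_{1\le i\le4}g_i^Tx,\qquad\mathcal F=[0,10R]\times[-10R,10R]^3,$$

$$g_1=(0,-1,0,2),\quad g_2=(-4R,-1,0,-2),\quad g_3=(0,1,2,0),\quad g_4=(0,1,-2,0).$$

The subgradient returned at $x$ is the maximizing $g_i$ of least index. Take $\gamma=0$, $t_{max}=2$, $C=5R$ and $x_1=g_1$. The BFGS scaling parameter, which [5] leaves free, is kept at its initial value $1$.

The initial step size is that of [5, Subsection 2.5], namely $2$ after a serious step and $1$ otherwise. (If the value $2$ is preferred in the first iteration, start from $2g_1$ instead.)

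THEOREM 4.1. *With these data, LMBM-B does not stop, all its line searches are finite, $w_k>0$ for all $k$, and $x_k=0$ for all $k\ge2$. The origin is not a KKT point.*

PROOF. The feasible point $z=(1/R,-1,0,-1)$ satisfies $g_i^Tz=-1$ for all $i$. Since $\partial f(0)=\operatorname{conv}\{g_1,\dots,g_4\}$, the origin is not a KKT point.

We follow the run by induction, checking that the memory stays empty. While it is empty, the matrix is $I$, and no correction occurs as long as $p_k\ne0$. At the iteration points below, the projection $\mathcal P$ zeroes just the first component, $\|\tilde\xi_k\|\le C$, and $x_k-t\tilde\xi_k$ is feasible for $0\le t\le2$.

The generalized Cauchy point is therefore $x_k-\tilde\xi_k$. This is the unconstrained minimizer of the model, so the subspace minimization leaves it unchanged and $d_k=-\tilde\xi_k$. The test [5, (38)] for storing a pair then reads $s_k^Tu_k>\|s_k\|^2$. Finally, all locality measures at the origin vanish, since $\gamma=0$ and $f(y)=\xi^Ty$ for $\xi\in\partial f(y)$.

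*Iteration 1.* We have $\xi_1=g_1$ and $f(x_1)=w_1=5$. The trial $t=1$ gives a serious step to $x_2=0$, where $\xi_2=g_1$. The pair is discarded because $u_1=0$.

*Iteration 2.* Now $m=2$, $w_2=5$ and $d_2=-g_1$. The products $g_i^Td_2$ are $-5,3,1,1$. The trial $t=2$ increases $f$ and returns $g_2$. It gives a null step, since $\mathcal P[g_1]^T\mathcal P[g_2]=-3$. The pair is discarded because $s_2^Tu_2=16<20=\|s_2\|^2$. Aggregation yields

$$\tilde\xi_3=\tfrac12(g_1+g_2)=(-2R,-1,0,0).$$

*Iterations $k\ge3$.* Suppose that $x_k=0$, the memory is empty, and

$$\tilde\xi_k=(-R(1+a),\,-a,\,\eta b,\,0),\qquad a>0,\quad0\le b\le a,\quad a+b\le1,\quad\eta=\pm1,\tag{12}$$

with $\eta=-1$ if $b=0$. This holds for $k=3$ with $a=1$ and $b=0$. We have $w_k=a^2+b^2>0$.

The products $g_1^Td_k=-a$ and $g_2^Td_k$ are negative, and the other two are $a\pm2b$. Hence every trial point has $f(td_k)=t(a+2b)>0$ and returns $g=(0,1,-2\eta,0)$. As $p_k^T\mathcal P[g]=-a-2b<0$, the search ends with a null step immediately after its $i_{max}$ additional interpolations. In particular $t\ge\kappa^{i_max}$. The pair is discarded because

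$$s_k^Tu_k=t\,d_k^T(g-g_1)=2t(a+b)\le2t\le t^2R^2\le\|s_k\|^2.$$

It remains to compute the aggregate. Put

$$\Delta=(1+a)^2+(2+b)^2,\qquad\lambda=\frac{a(1+a)+b(2+b)}\Delta\in(0,1).$$

Then $\xi'=(1-\lambda)\tilde\xi_k+\lambda g$ equals $(-R(1+a'),-a',-\eta b',0)$, where

$$a'=\frac{(2a-b)(2+b)}\Delta,\qquad b'=\frac{(2a-b)(1+a)}\Delta.$$

Using $\Delta\ge2(1+a)(2+b)$, we obtain

$$0<b'\le a'\le\frac a{1+a}\le\frac12,\tag{13}$$

so $\xi'$ again has the form (12).

The vector $p'=\mathcal P[\xi']$ is orthogonal to $\mathcal P[g]-p_k$. Therefore $p'^Tp_k=p'^T\mathcal P[g]=\|p'\|^2$. Moreover, by (13),

$$p'^T\mathcal P[g_1]=a'\ge2a'^2\ge\|p'\|^2.$$

Thus $p'$ is the unique point of least norm in $\operatorname{conv}\{\mathcal P[g_1],\mathcal P[g],p_k\}$. Its weights are also unique: the fourth component forces the weight of $g_1$ to be zero, and $\mathcal P[g]\ne p_k$. Hence $\tilde\xi_{k+1}=\xi'$, which completes the induction. $\square$

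REMARK 4.1. By (13), $w_k\to0$ and $\tilde\xi_k\to(-R,0,0,0)$. The first component has the wrong sign for a lower bound, but the projection hides it. The proof of [5, Lemma 3.6] excludes wrong signs by applying a statement about $w_k=0$ to a sequence for which only $w_k\to0$ is known, and this step fails here.

REMARK 4.2. The modified semi-smoothness inequality (14) below holds with equality for every triple $(x,d,\xi)=(x_k,d_k,\tilde\xi_k)$ of this run. Indeed, let $\hat\xi\in\partial f(x_k+td_k)$ with $t>0$ small. Either $d_k$ or $\hat\xi$ has first component zero, so

$$-\mathcal P[\tilde\xi_k]^T\mathcal P[\hat\xi]=d_k^T\hat\xi=f'(x_k;d_k).$$

## 5 Conclusions

In this paper, we have shown that LMBM-B can remain forever at a nonoptimal point of a convex problem, although all its line searches are finite. The cause is the stark projection, which discards the signs of the subgradient components at active bounds.

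Under the assumptions of Theorem 3.2, one short argument gives stationarity on a face for the method with the projection, and the full KKT condition for the method with a multiplier. It also covers convex objectives with $\gamma=0$ and needs no compact level set. We have not tested the corrected method numerically.

## Appendix

The modified semi-smoothness assumption [5, (29)] requires

$$-\limsup_{j\to\infty}\mathcal P_x[\xi]^TD\,\mathcal P_x[\hat\xi_j]\ge\liminf_{j\to\infty}\frac{f(x+t_jd)-f(x)}{t_j}\tag{14}$$

for all $x,d\in\mathbb R^n$, all $\xi$ in a Goldstein subdifferential of $f$ at $x$, all $t_j\downarrow0$ and all $\hat\xi_j\in\partial f(x+t_jd)$. Here $D$ is the matrix at $x$. The following lemma proves [5, Theorem 3.9] under this literal assumption.

LEMMA 5.1. *If (14) holds at $x$ for all directions and all such sequences, then $0\in\partial f(x)$. If this is so at every iteration point, then all accumulation points are KKT points. If it is so at every $x\in\mathbb R^n$, then $f$ is constant.*

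PROOF. Replace $(d,t_j)$ by $(\tau d,t_j/\tau)$ with $\tau>0$. The left side of (14) is finite and unchanged, while the right side is multiplied by $\tau$. Letting $\tau\to\infty$ shows that the right side is nonpositive, for every $d$ and every sequence $t_j\downarrow0$.

The Clarke directional derivative therefore satisfies

$$f^\circ(x;-d)\ge\limsup_{j\to\infty}\frac{f(x)-f(x+t_jd)}{t_j}\ge0$$

for all $d$, that is, $0\in\partial f(x)$. The second claim follows because $\partial f$ has a closed graph. In the last case, the restriction of $f$ to any line is locally Lipschitz continuous and has derivative zero wherever it is differentiable, so it is constant. $\square$

## References

[1] Bihain, A. Optimization of upper semidifferentiable functions. *Journal of Optimization Theory and Applications 44* (1984), 545–568.

[2] Byrd, R. H., Lu, P., Nocedal, J., and Zhu, C. A limited memory algorithm for bound constrained optimization. *SIAM Journal on Scientific Computing 16*, 5 (1995), 1190–1208.

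[3] Clarke, F. H. *Optimization and Nonsmooth Analysis*. Wiley-Interscience, New York, 1983.

[4] Haarala, N., Miettinen, K., and Mäkelä, M. M. Globally convergent limited memory bundle method for large-scale nonsmooth optimization. *Mathematical Programming 109*, 1 (2007), 181–205.

[5] Karmitsa, N., and Mäkelä, M. M. Globally convergent limited memory bundle algorithm for nondifferentiable programming subject to box constraints. TUCS Technical Report 882, Turku Centre for Computer Science, 2008.

[6] Karmitsa, N., and Mäkelä, M. M. Limited memory bundle method for large bound constrained nonsmooth optimization: convergence analysis. *Optimization Methods and Software 25*, 6 (2010), 895–916.

[7] Keskar, N. S., and Wächter, A. A limited-memory quasi-Newton algorithm for bound-constrained nonsmooth optimization. arXiv:1612.07350, 2016.

[8] Kiwiel, K. C. *Methods of Descent for Nondifferentiable Optimization*. Lecture Notes in Mathematics 1133. Springer-Verlag, Berlin, 1985.

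[9] Kiwiel, K. C. A method of linearizations for linearly constrained nonconvex nonsmooth minimization. *Mathematical Programming 34* (1986), 175–187.

[10] Polak, E. *Computational Methods in Optimization: A Unified Approach*. Academic Press, New York, 1971.

[11] Vlček, J., and Lukšan, L. Globally convergent variable metric method for nonconvex nondifferentiable unconstrained minimization. *Journal of Optimization Theory and Applications 111*, 2 (2001), 407–430.

[12] Wolfe, P. A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study 3* (1975), 145–173.
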